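\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\pf}{\noindent\textsc{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\textsc{The Monte Carlo Cost of Bootstrap Inference\\ in the Presence of Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024) show that the double
bootstrap can give valid tests from an estimator whose bias is not
consistently estimable. Their p-value is defined by infinitely many resamples
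at two levels. We determine how much local power must be given up when only
$R$ resamples are drawn in total. We consider one-sided tests that see only
the values of the statistic and that keep their asymptotic level whenever the
high-level conditions for the double bootstrap hold. Power is evaluated in a
nondegenerate Gaussian problem. However many bootstrap levels are allowed, the
smallest possible loss is of order $(\log R)^2/R$ if resamples may be chosen
sequentially, and of order $R^{-2/3}$ if the resampling plan is fixed in
advance. Under the usual rectangular plan it is at least of order
$(R\log R)^{-1/2}$. The two optimal rates are attained by a new `relay'
p-value, which is asymptotically uniform with finitely many resamples. The
sequential version is tuned to a given budget using a bound on a density, and
is conservative if it is cut off at that budget.
\end{abstract}

\noindent\textsc{Keywords}: Asymptotic bias, double bootstrap, lower bounds,
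Monte Carlo test, multilevel Monte Carlo, prepivoting.

\section{Introduction}

\textsc{Let} $\hat\theta_n$ estimate a scalar $\theta$ at rate $g(n)$, and put
$T_n:=g(n)(\hat\theta_n-\theta)$. Cavaliere, Gon\c{c}alves, Nielsen, and
Zanelli (2024; henceforth CGNZ) study problems in which $T_n$ has a bias $B_n$
that the bootstrap reproduces only up to noise:
\begin{equation}\label{eq:cgnz}
(T_n-B_n,\ \hat B_n-B_n)\overset{d}{\to}(\xi_1,\xi_2),\qquad
T_n^*-\hat B_n\overset{d^*}{\to}_p\xi_1 .
\end{equation}
Here $T_n^*$ is the bootstrap statistic and $\hat B_n$ is its implicit bias.
The ordinary bootstrap p-value $\hat p_n:=P^*(T_n^*\le T_n)$ is then invalid in
general. CGNZ show that Beran's (1987, 1988) prepivoting repairs it. If a
second bootstrap level mimics (\ref{eq:cgnz}), then
\begin{equation}\label{eq:dbs}
\tilde p_n:=P^*\big(P^{**}(T_n^{**}\le T_n^*)\le\hat p_n\big)
\end{equation}
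is asymptotically uniform. The attraction of (\ref{eq:dbs}) is that it is
automatic. It uses only the values of $T_n$, $T_n^*$, and $T_n^{**}$, and needs
neither a formula for $\hat B_n$ nor a model for the law of $(\xi_1,\xi_2)$.

In practice both probabilities in (\ref{eq:dbs}) are simulated. The experiments
in CGNZ use 999 draws at each level, or about a million resamples per test.
Without bias no such effort is needed. One ranks $T_n$ among $R$ first-level
draws, and the resulting Monte Carlo test has the correct asymptotic level and
loses local power of order $1/R$; see Dwass (1957), Hall and Titterington
(1989), and Davidson and MacKinnon (2000). With bias, the second level is what
makes the test valid to first order. We ask how far its cost can be reduced
while keeping the generality of (\ref{eq:dbs}).

Consider all one-sided tests that draw at most $R$ resamples, at any depth, see
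only the value of the statistic on each, and have asymptotic level
$\alpha<1/2$ whenever the conditions of CGNZ hold. Measure their loss of local
power relative to (\ref{eq:dbs}) in a problem where $(\xi_1,\xi_2)$ is
Gaussian and nondegenerate and (\ref{eq:cgnz}) holds exactly at every level. We
prove that the smallest loss has the following orders.
\begin{center}
\begin{tabular}{lcc}\hline
Resampling plan & Lower bound & Attained\\\hline
Rectangular (the usual double bootstrap) & $(R\log R)^{-1/2}$ & $R^{-1/2}$\\
Any plan fixed in advance & $R^{-2/3}$ & $R^{-2/3}$\\
Sequential & $(\log R)^2/R$ & $(\log R)^2/R$\\\hline
\end{tabular}
\end{center}
Thus the usual plan is far from optimal, and the unavoidable price of the bias
is a factor $(\log R)^2$. The upper bounds use two bootstrap levels, so further
levels do not improve the two optimal rates.

The upper bounds come from a construction that we call the relay. The sample
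is ranked in a small pool of resamples according to an accurate but expensive
estimate of $T_n-\hat B_n$. It is then replaced by the member of the pool that
has the same rank according to a cheaper estimate, and the step is repeated in
a larger pool. Under the null each replacement preserves the limit
distribution exactly, so the final p-value is asymptotically uniform for all
pool sizes. The sequential lower bound perturbs the density of $\xi_1-\xi_2$
near its $\alpha$-quantile $q$ by a truncated multiple of $R^{-1/2}/(q-x)$. This
changes the distribution function at $q$ by an amount of order
$R^{-1/2}\log R$, yet no sampling rule detects it reliably with $R$ resamples.

Our work is related to the literature on computing the double bootstrap. Booth
and Hall (1994) and Lee and Young (1999) study the choice of the numbers of
inner and outer draws. Lee and Young (1996) and Nankervis (2005) stop the inner
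simulation early. Davidson and MacKinnon (2007) and Chang and Hall (2015)
consider a single inner draw, and He, Lam, and Yan (2026) obtain higher-order
accuracy from few resamples. In these papers the second level serves to refine
a bootstrap that is already valid. In the presence of bias, simulation can be
reduced or avoided when $\hat B_n$ or the limit law has a known form; see
Corollaries~3.2 and~3.3 of CGNZ and Cavaliere et al.\ (2026). Our lower bounds
do not apply to such methods.

Technically, the closest work concerns nested simulation (Gordy and Juneja,
2010; Broadie, Du, and Moallemi, 2011). Using the multilevel method of Giles
(2008), Giles and Haji-Ali (2019) estimate the distribution function of a
conditional mean with mean squared error $O((\log R)^2/R)$ at expected cost
$R$. We borrow their geometric levels and adaptive inner sample sizes, and the
logarithm in our upper bound arises as it does in theirs. Wang et al.\ (2022)
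study estimation in a similar sampling model. These estimation results do not
give a test whose level is exact for finite $R$. To our knowledge, the relay,
which does, and the matching lower bounds are new. The latter use a two-point
change of measure in the spirit of Brown and Low (1996).

Section~\ref{sec:ex} introduces two examples. Section~\ref{sec:gen} proves the
lower bounds and analyzes the relay. Section~\ref{sec:ex2} returns to the
examples, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}

$P^*$ is probability conditional on the data, and $P^{**}$ conditions also on a
first-level resample. For a continuous cdf $G$, we write
$Y_n^*\overset{d^*}{\to}_pG$ if $P^*(Y_n^*\le u)\to G(u)$ in probability for
every $u$, and define $Y_n^{**}\overset{d^{**}}{\to}_pG$ in the same way with
$P^{**}$. The standard normal cdf is $\Phi$ and $\mathbb I$ denotes an
indicator. The letters $c$ and $K$ stand for positive constants that may change
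from line to line. They may depend on the level, the alternative, and the limit
law at which power is evaluated, but not on the test or on any number of
resamples. We write $a\asymp b$ if $cb\le a\le Kb$.

\section{Examples}\label{sec:ex}

Both examples are simple cases of examples in CGNZ.

\subsection{Model averaging}\label{sec:ma}

\noindent\textsc{Setup}. Let $y=x\beta+z\delta+u$ with $u\sim N(0,I_n)$, where
$x$ and $z$ are fixed, linearly independent $n$-vectors with $x'z\ne0$. Let
$(\hat\beta,\hat\delta)$ be the least squares estimator. For a fixed
$\omega\in(0,1]$, put $\tilde\beta:=\omega x'y/x'x+(1-\omega)\hat\beta$ and
$T_n:=n^{1/2}(\tilde\beta-\beta)$. The bias is
$B_n:=n^{1/2}\omega\delta x'z/x'x$. Let $\hat B_n$ be the same expression with
$\hat\delta$ in place of $\delta$. Then
$(\xi_1,\xi_2):=(T_n-B_n,\hat B_n-B_n)$ is a linear function of $u$, with law
$N(0,V)$, say. If $\tilde x$ is the residual from regressing $x$ on $z$, then
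\[
\xi_1=n^{1/2}\Big(\omega\frac{x'u}{x'x}
+(1-\omega)\frac{\tilde x'u}{\tilde x'\tilde x}\Big),\qquad
\xi_1-\xi_2=n^{1/2}\frac{\tilde x'u}{\tilde x'\tilde x}.
\]
Since $x$ and $\tilde x$ are linearly independent, $V$ is positive definite.

\smallskip
\noindent\textsc{Bootstrap}. Draw $y^*=x\hat\beta+z\hat\delta+u^*$ with
$u^*\sim N(0,I_n)$, and let $T_n^*:=n^{1/2}(\tilde\beta^*-\hat\beta)$. Then
\begin{equation}\label{eq:walk}
T_n^*=\hat B_n+\xi_1^*,\qquad \hat B_n^*=\hat B_n+\xi_2^*,
\end{equation}
where $(\xi_1^*,\xi_2^*)$ is an independent copy of $(\xi_1,\xi_2)$. The same
recursion holds at every deeper level. The bias therefore performs a random
walk down the tree of resamples, and the statistics observe this walk with
noise.

\subsection{Heavy tails}\label{sec:ht}

\noindent\textsc{Setup}. Let $y_t=\theta+u_t$, $t=1,\dots,n$, where the $u_t$
are i.i.d.\ symmetric stable with known index $s\in(1,2)$. Take
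$T_n:=n^{1-1/s}(\omega\bar y-\theta)$ with $\omega\in(0,1)$, so that
$B_n=(\omega-1)n^{1-1/s}\theta$.

\smallskip
\noindent\textsc{Bootstrap}. Resample from the same model with $\bar y$ in
place of $\theta$. Then (\ref{eq:walk}) holds with $(\xi_1,\xi_2)$ distributed
as $(\omega u_1,(\omega-1)u_1)$. A method meant to cover both examples cannot
rely on a Gaussian limit or on finite variances.

\section{General results}\label{sec:gen}

\subsection{Framework}

\begin{condition}\label{A1}
There are continuous cdfs $F$ and $G$, a function $\hat B_n$ of the data, and a
function $\hat B_n^*$ of the data and the first-level resample, such that
(i)~$T_n-\hat B_n\overset{d}{\to}F$;
(ii)~$T_n^*-\hat B_n\overset{d^*}{\to}_pG$ and
$T_n^*-\hat B_n^*\overset{d^*}{\to}_pF$;
(iii)~$T_n^{**}-\hat B_n^*\overset{d^{**}}{\to}_pG$.
\end{condition}

This follows from Assumptions 1--3 of CGNZ, with $G$ the cdf of $\xi_1$ and $F$
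the cdf of $X:=\xi_1-\xi_2$. It also follows from their Assumptions 1, 4,
and~5, with their $J$ as $G$.

As in Section~3.3 of CGNZ, the observed test statistic is $T_n+\pi_n$, where
$\pi_n=0$ under the null and $\pi_n\to\pi<0$ under a local alternative. By
their Theorem~3.3, the level-$\alpha$ test based on (\ref{eq:dbs}) has limiting
power
\[
\Pi:=F(q-\pi),\qquad q:=F^{-1}(\alpha).
\]

A \emph{test with budget $R$} is a rule of the following kind, which may use an
independent random seed and does not depend on $n$. It first observes
$T_n+\pi_n$. Then, at most $R$ times, it selects the original sample or any
earlier resample, draws a new resample from it, and observes the bootstrap
statistic of the new resample. Finally it decides whether to reject. The
selected data set is the \emph{parent} of the new one.

In general the test is \emph{sequential}: the choice of parent may depend on
all earlier observations. It is \emph{fixed} if the parents are specified in
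advance. It is \emph{rectangular} if it is fixed and, for some $N,M\ge1$ with
$NM\le R$, at most $N$ resamples are parents, each at most $M$ times. A test is
\emph{valid} if the upper limit of its null rejection probability, as
$n\to\infty$, is at most $\alpha$ in every problem satisfying
Assumption~\ref{A1}.

The lower bounds use only problems in which (\ref{eq:walk}) is exact. Number
the original sample $0$ and the resamples $1,2,\dots$ in the order drawn. Let
$\xi^i=(\xi_1^i,\xi_2^i)$, $i\ge0$, be i.i.d.\ with law $Q$. In the
\emph{canonical problem} $(Q,B,\pi)$ the observed statistics $T^i$ are given by
\begin{equation}\label{eq:canon}
\begin{aligned}
T^0&=\pi+B+\xi_1^0, & \hat B^0&=B+\xi_2^0,\\
T^i&=\hat B^j+\xi_1^i, & \hat B^i&=\hat B^j+\xi_2^i
\quad\text{if $j$ is the parent of $i$.}
\end{aligned}
\end{equation}
This is the parametric bootstrap in a model with two location parameters,
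$\theta$ and $B$. We write $P_{Q,B,\pi}$ for its probabilities. If $Q$ has a
positive density that is symmetric about the origin, then Assumptions 1--3 of
CGNZ, and hence Assumption~\ref{A1}, hold with no approximation error.

\subsection{Lower bounds}

Let $Q_0:=N(0,V)$. Let $\mathcal Q$ be the set of laws that are symmetric about
the origin and whose density with respect to $Q_0$ lies in $[7/8,9/8]$. Define
the \emph{error} of a test as the larger of its excess size and its loss of
power,
\[
\epsilon:=\max\Big\{\sup_{Q\in\mathcal Q,\,B'\in\mathbb R}
P_{Q,B',0}(\text{reject})-\alpha,\ \ \Pi-P_{Q_0,B,\pi}(\text{reject})\Big\},
\]
where $\Pi$ is computed under $Q_0$. For a valid test the first term is not
positive, so a positive lower bound on $\epsilon$ is a lower bound on the loss
of power. Including the first term lets us also cover tests that are only
approximately valid.

\begin{theorem}\label{th:lower}
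Fix $\alpha\in(0,1/2)$, $\pi<0$, $B\in\mathbb R$, and a positive definite $V$.
There are $c>0$ and $R_0$, depending only on $(\alpha,\pi,V)$, such that every
test with budget $R\ge R_0$ satisfies:
\begin{enumerate}
\item[(i)] $\epsilon\ge c(\log R)^2/R$;
\item[(ii)] $\epsilon\ge cR^{-2/3}$ if the test is fixed;
\item[(iii)] $\epsilon\ge c\max\{1/N,\,1/(M\log R)\}\ge c(R\log R)^{-1/2}$ if
the test is rectangular.
\end{enumerate}
\end{theorem}

We need some notation and two lemmas. By adding unused first-level draws, we
may assume that the test draws exactly $R$ resamples. Under $Q_0$, let $v^2$ and
$f_0$ be the variance and density of $X$, so that $q=v\Phi^{-1}(\alpha)<0$.
Write
\[
\xi_1=\rho X+\eta,\qquad\eta\sim N(0,\tau^2)\text{ independent of }X .
\]
Both $v$ and $\tau$ are positive because $V$ is positive definite. Define
$X_i$ and $\eta_i$ from $\xi^i$ in the same way, and put $B':=B-(\rho-1)\pi$.

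A \emph{perturbation} is an even function $h$ on $\mathbb R^2$ with
$|h|\le1/8$ and $\int h\,dQ_0=0$. Given a perturbation, let
$dQ_1:=(1+h)\,dQ_0$, so that $Q_1\in\mathcal Q$, and let
\[
\Delta:=Q_1(X\le q)-\alpha,\qquad P_0:=P_{Q_0,B',0},\qquad P_1:=P_{Q_1,B',0}.
\]
Let $\mathcal G$ be the $\sigma$-field generated by $\xi^0$ and the random
seed. A \emph{transcript} is a random vector that, together with $\mathcal G$,
determines the decision of the test. Its conditional likelihood ratio given
$\mathcal G$, for $P_1$ against $P_0$, is denoted by $\Lambda$.

\begin{lemma}\label{le:two}
If some transcript satisfies $E_0(\Lambda^4\mid\mathcal G)\le K_0$, then
$\Delta\le K\epsilon^{1/2}$, where $K$ depends only on $(K_0,\alpha,\pi,V)$.
\end{lemma}

\pf Under $P_{Q_0,B,\pi}$ we have $T^0-\hat B^0=X_0+\pi$ and
\[
\hat B^0=B'+(\rho-1)(T^0-\hat B^0)+\eta_0 .
\]
The displayed identity also holds under $P_0$, where $T^0-\hat B^0=X_0$. The
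resamples depend on the original sample only through $(T^0,\hat B^0)$. Hence,
with $\varphi$ the indicator of rejection and
$\lambda(x):=f_0(x-\pi)/f_0(x)$, the power of the test is
$E_0(\lambda(X_0)\varphi)$. Also $\Pi=E_0(\lambda(X_0)\I{X_0\le q})$.
Therefore
\[
E_0\big[(\I{X_0\le q}-\varphi)(\lambda(X_0)-\lambda(q))\big]
=\Pi-E_0(\lambda(X_0)\varphi)+\lambda(q)(E_0\varphi-\alpha)
\le(1+\lambda(q))\epsilon .
\]
The function $\lambda$ is strictly decreasing and convex. The integrand on the
left is thus nonnegative, so $\epsilon\ge0$. On the event
$\mathcal E:=\{X_0\le q,\ \varphi=0\}$ the integrand is at least
$|\lambda'(q)|(q-X_0)$. It follows that
\begin{equation}\label{eq:np}
E_0[\mathbb I_{\mathcal E}(q-X_0)]\le K\epsilon .
\end{equation}
Next, $P_1(\mathcal E)\ge P_1(X_0\le q)-E_1\varphi\ge\Delta-\epsilon$, and
$P_1(\mathcal E)=E_0[(1+h(\xi^0))\Lambda\mathbb I_{\mathcal E}]$. For $t>0$,
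use $E_0(\Lambda\mid\mathcal G)=1$ on $\{q-X_0<t\}$ and H\"older's inequality
on its complement. With (\ref{eq:np}) and the boundedness of $f_0$, this gives
\begin{align*}
E_0[\Lambda\mathbb I_{\mathcal E}]
&\le P_0(0\le q-X_0<t)+\big(E_0[\mathbb I_{\mathcal E}(q-X_0)]\big)^{3/4}
\big(K_0E_0[(q-X_0)^{-3}\I{q-X_0\ge t}]\big)^{1/4}\\
&\le K(t+\epsilon^{3/4}t^{-1/2}).
\end{align*}
Let $t\downarrow\epsilon^{1/2}$. Then $\Delta\le\epsilon+K\epsilon^{1/2}$, and
the claim follows since $\epsilon\le1$.\eop

The second lemma reduces a tree of any depth to separate measurements of the
$X_i$. Let $M_i$ be the number of times that resample $i$ is a parent, and
define $\varsigma_i>0$ by
\begin{equation}\label{eq:prec}
\varsigma_i^{-2}:=v^{-2}+2(\rho^2+M_i)/\tau^2,\qquad\text{so that}\qquad
\varsigma_i\le v,\quad\sum_{i=1}^R\varsigma_i^{-2}\le KR .
\end{equation}

\begin{lemma}\label{le:lr}
Suppose the perturbation is a function $h(X)$ of $X$ alone. There is a
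transcript for which $\Lambda=\prod_{i=1}^R(1+H_i)$, where $H_i$ is the
integral of $h$ against a normal law with random mean and variance
$\varsigma_i^2$. Moreover:
\begin{enumerate}
\item[(a)] if $\sum_iH_i^2\le K_1$ always, then
$E_0(\Lambda^4\mid\mathcal G)\le\exp(14K_1)$;
\item[(b)] if the test is fixed, then $E_0|H_i|\le\int|h|\,dQ_0$ and
$E_0(\Lambda^4\mid\mathcal G)\le\exp(7\sum_iE_0H_i^2)$.
\end{enumerate}
\end{lemma}

\pf Under both $Q_0$ and $Q_1$, $\eta$ is $N(0,\tau^2)$ and independent of $X$.
Write $\eta_i=\eta_i'+\eta_i''$ with independent $N(0,\tau^2/2)$ summands. When
resample $i$ is drawn from parent $j$, record the two numbers
\[
\rho X_i+\eta_i'\qquad\text{and}\qquad\eta_i''-X_j\I{j\ge1}.
\]
Since $\hat B^j=T^j-X_j$, their sum is $T^i-T^j$ if $j\ge1$, and it is
$T^i-\hat B^0$ if $j=0$. The record is therefore a transcript.

Given $\mathcal G$, each choice of parent is a function of the earlier entries
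of the record. Given also $X_i=x_i$ for $1\le i\le R$, the density of the
record is thus a product of normal densities, one for each entry. Up to a
factor free of the $x_i$, it equals $\prod_il_i(x_i)$. Here $l_i$ is the
likelihood of one Gaussian measurement of $x_i$ with precision $2\rho^2/\tau^2$
and of $M_i$ measurements with precision $2/\tau^2$. Integrating out the $x_i$,
\[
\Lambda=\prod_{i=1}^R\frac{\int(1+h)\,l_if_0}{\int l_if_0}.
\]
As $l_if_0$ is proportional to a normal density with variance $\varsigma_i^2$,
this is the stated form.

For $|H|\le1/8$ we have $(1+H)^4\le1+4H+7H^2\le(1+4H)\exp(14H^2)$. By the
argument just given, $\prod_i(1+4H_i)$ is the conditional likelihood ratio for
the probability law $(1+4h)\,dQ_0$, and so it has conditional mean one. This
proves (a). For a fixed test, the measurements of different $X_i$ are
independent of each other and of $\mathcal G$, and $H_i$ is the conditional
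mean of $h(X_i)$ under $P_0$ given the measurements of $X_i$. Thus the $H_i$
are independent with mean zero, and (b) follows from Jensen's inequality and
$E_0(1+H_i)^4\le1+7E_0H_i^2$.\eop

\noindent\textsc{Proof of Theorem~\ref{th:lower}.} By Lemma~\ref{le:two}, it is
enough in each case to find a perturbation with
$E_0(\Lambda^4\mid\mathcal G)\le K$ and with $\Delta>0$ at least a constant
times the square root of the asserted bound.

For (i) and (ii), let $\gamma$ be an odd function supported in $[-|q|,|q|]$
with $|\gamma|\le1/32$, and put
\[
h(x):=\gamma(x-q)+\gamma(-x-q)-2\int\gamma(t)f_0(q+t)\,dt .
\]
This is a perturbation. Let $\Gamma(\varsigma)$ be the supremum of
$|\int\gamma\psi|$ over all normal densities $\psi$ with variance
$\varsigma^2$. We will take $\gamma\ge0$ on the negative half-line. Since
$\gamma(-x-q)=0$ for $x\le q$, we have
\begin{equation}\label{eq:HD}
|H_i|\le2\Gamma(\varsigma_i)+2\Gamma(v),\qquad
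\Delta\ge f_0(2q)\int_{-\infty}^0\gamma(t)\,dt-2\Gamma(v).
\end{equation}
Because $\gamma$ is odd,
$\int\gamma\psi=\int_0^\infty\gamma(t)(\psi(t)-\psi(-t))\,dt$. Because
$|\psi'|\le1/(4\varsigma^2)$,
\begin{equation}\label{eq:odd}
|\psi(t)-\psi(-t)|\le\frac{t}{2\varsigma^2}\quad(t>0),\qquad\text{and also}
\qquad\int_0^\infty|\psi(t)-\psi(-t)|\,dt\le1 .
\end{equation}

(i) Let $a:=R^{-1/2}$ and $\gamma(t):=-(a/t)\I{32a\le|t|\le|q|}$. Apply the
first bound in (\ref{eq:odd}) for $t\le\varsigma$ and the second for
$t>\varsigma$. This gives $\Gamma(\varsigma)\le2a/\varsigma$. Hence
$|H_i|\le8a/\varsigma_i$, and (\ref{eq:prec}) yields
$\sum_iH_i^2\le Ka^2R=K$, however the resamples were chosen. So
Lemma~\ref{le:lr}(a) applies. By (\ref{eq:HD}), for large $R$,
\[
\Delta\ge f_0(2q)\,a\log\frac{|q|}{32a}-\frac{4a}{v}\ge cR^{-1/2}\log R .
\]

(ii) Let $w:=R^{-1/3}$ and
$\gamma(t):=-\operatorname{sign}(t)\I{|t|\le w}/32$. By (\ref{eq:odd}),
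$\Gamma(\varsigma)\le w^2/\varsigma^2$, so $|H_i|\le4w^2/\varsigma_i^2$. The
$\varsigma_i$ are now nonrandom, and $E_0|H_i|\le\int|h|\,dQ_0\le Kw$.
Therefore $\sum_iE_0H_i^2\le Kw^3\sum_i\varsigma_i^{-2}\le K$, and
Lemma~\ref{le:lr}(b) applies. By (\ref{eq:HD}), $\Delta\ge cw$ for large $R$.

(iii) We use two perturbations. First let $I:=\I{|X|\ge|q|}$ and
$h:=(I-E_0(I\mid\xi_1))/(8N^{1/2})$. This leaves the law of $\xi_1$ unchanged.
Take as transcript $\xi^i$ for the resamples that are parents and $\xi_1^i$
for the others. Then $\Lambda$ is a product of at most $N$ independent factors
$1+h(\xi^i)$, so $E_0(\Lambda^4\mid\mathcal G)\le(1+7/(64N))^N\le2$. By
symmetry,
\[
\Delta=\tfrac12\int hI\,dQ_0
=\frac{E_0\operatorname{Var}_0(I\mid\xi_1)}{16N^{1/2}}\ge cN^{-1/2},
\]
where the numerator is positive because $V$ is positive definite.

Second, let $h(x):=(\cos\nu x-e^{-\nu^2v^2/2})/16$. The normal characteristic
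function gives $H_i^2\le\exp(-\nu^2\varsigma_i^2)$, and
$\varsigma_i^2\ge c/M$ by (\ref{eq:prec}). We can thus choose
$\nu\asymp(M\log R)^{1/2}$ with $\sin\nu q=1$ and $H_i^2\le1/R$ for all $i$.
Lemma~\ref{le:lr}(a) applies. Two integrations by parts give
$\Delta=f_0(q)/(16\nu)+O(\nu^{-2})\ge c(M\log R)^{-1/2}$ for large $R$. The last
inequality in (iii) holds because $NM\le R$.\eop

\begin{remark}
The perturbation in (i) also gives a lower bound for nested simulation.
Suppose that $F(q)$ is estimated from at most $R$ sequentially allocated
$N(X_i,1)$ measurements of i.i.d.\ draws $X_i\sim F$. The same calculation, with
$\varsigma_i^{-2}$ equal to $v^{-2}$ plus the number of measurements of $X_i$,
gives $E_0\Lambda^2\le K$. By the Cauchy--Schwarz inequality, the root mean
squared errors $r_0$ and $r_1$ under the two laws satisfy
$\Delta\le r_1+K^{1/2}r_0$. So, for a deterministic budget, the rate
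$(\log R)^2/R$ of Giles and Haji-Ali (2019) cannot be improved uniformly over
laws with a given density bound.
\end{remark}

\subsection{The relay p-value}

A \emph{unit} is the original sample or a first-level resample. A
\emph{reading} of a unit is its statistic minus the statistic of a new resample
drawn from it. Thus readings of the original sample have the form
$T_n+\pi_n-T_n^*$, and readings of other units have the form $T_n^*-T_n^{**}$.
Resamples drawn for readings are not used as units. Every unit is also given an
independent $U_{[0,1]}$ \emph{label}.

A \emph{score} is a continuous function of a fixed number of a unit's first
readings that increases by $b$ when every reading increases by $b$. The median
is an example. Choose $L\ge0$, scores $S_0,\dots,S_L$, and pool sizes
$N_0,\dots,N_L\ge1$. Let $S_{-1}$ denote the label. Initially the current unit
is the original sample. For $\ell=L,L-1,\dots,0$, step $\ell$ is as follows.
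\begin{enumerate}
\item Form a pool from the current unit and $N_\ell$ new first-level resamples.
\item Find the rank $r$ of the current unit when the pool is sorted by
$S_\ell$.
\item Sort the pool by $S_{\ell-1}$. The unit of rank $r$ becomes the current
unit.
\end{enumerate}
Ties are broken arbitrarily. The \emph{relay p-value} $p_n^\circ$ is the label
of the last current unit.

\begin{lemma}\label{le:lim}
Under Assumption~\ref{A1}, any fixed finite array of readings converges in
distribution to the array $X_i+\pi\I{i=0}-\zeta_{ij}$. Here $i$ indexes units,
$i=0$ is the original sample, and the $X_i\sim F$ and $\zeta_{ij}\sim G$ are
all independent. Moreover, $P(p_n^\circ\le u)\to P(p^\circ\le u)$ for all $u$,
where $p^\circ$ is the relay p-value computed from the limit array.
\end{lemma}

\pf A reading of the original sample equals
$(T_n-\hat B_n)+\pi_n-(T_n^*-\hat B_n)$. A reading of another unit equals
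$(T_n^*-\hat B_n^*)-(T_n^{**}-\hat B_n^*)$. Consider the joint cdf of all the
terms in parentheses. Condition on the data and the first-level resamples. The
second-level terms then contribute a product of conditional cdfs. By
Assumption~\ref{A1}(iii) and bounded convergence, each factor may be replaced
by a value of $G$ with error $o(1)$. Condition next on the data alone. Each
first-level resample enters exactly one remaining term, so these terms
factorize and Assumption~\ref{A1}(ii) applies in the same way.
Assumption~\ref{A1}(i) then gives the first claim.

In the limit array, a score of unit $i$ is $X_i$ plus a variable independent of
all the $X$'s. Since $F$ is continuous, different units have different scores
almost surely. The ranks are therefore almost surely locally constant in the
readings, and the continuous mapping theorem applies. The law of $p^\circ$ has
no atoms because $p^\circ$ is one of finitely many labels.\eop

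\begin{theorem}\label{th:exact}
Under Assumption~\ref{A1} and the null hypothesis,
$p_n^\circ\overset{d}{\to}U_{[0,1]}$ for every choice of $L$, scores, and pool
sizes.
\end{theorem}

\pf We work with the limit array and identify unit $i$ with the vector $D_i$
consisting of $X_i$, its readings, and its label. These vectors are i.i.d.
Suppose that the unit entering a step has their common law. It is a function of
the original sample and the pools already used, so it is independent of the $N$
new units. Hence the pool, renumbered as $D_0,\dots,D_N$ with the entering unit
first, is i.i.d.

Let $\chi$ be the permutation that, for every $r$, sends the index of rank $r$
under $S_\ell$ to the index of rank $r$ under $S_{\ell-1}$. Renumbering the
pool conjugates $\chi$, so the law of $D_{\chi(i)}$ does not depend on $i$. For
bounded measurable $\phi$, it follows that
\[
E\phi(D_{\chi(0)})=\frac1{N+1}E\sum_{i=0}^N\phi(D_{\chi(i)})
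=\frac1{N+1}E\sum_{i=0}^N\phi(D_i)=E\phi(D_0).
\]
So the unit leaving the step also has the common law. By induction this is true
of the last unit, whose label is therefore uniform.\eop

\subsection{Power of the relay}

The next condition is used for power and cost only, and not for validity.

\begin{condition}\label{A2}
$F$ has a positive, continuously differentiable density $f$ with $f\le\kappa$
for some $\kappa\ge1$. The cdf $G$ has a density that is continuous and
positive at its median.
\end{condition}

In the limit array under the null, write $S_\ell=X+e_\ell$ for $\ell\ge0$,
where $e_\ell$ is independent of $X$. Define $\sigma_{-1}:=1$ and
\[
\sigma_\ell^2:=\inf_{b\in\mathbb R}E\min\{(e_\ell-b)^2,1\},\qquad
s_\ell^2:=\frac{\sigma_\ell+\sigma_{\ell-1}}{N_\ell}+\frac1{N_\ell^2},\qquad
b_\ell:=\frac{1+\log N_\ell}{N_\ell}.
\]

\begin{theorem}\label{th:power}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\alpha\in(0,1)$ and
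$\pi_n\to\pi$. There is a constant $K$, depending only on $(F,\kappa,\alpha,\pi)$,
such that
\begin{equation}\label{eq:power}
\Big|\Pi-\lim_{n\to\infty}P(p_n^\circ\le\alpha)\Big|\le
K\Big\{\sigma_L^2+\sum_{\ell=0}^Ls_\ell^2
+\Big(\sum_{\ell=0}^L\min(s_\ell,b_\ell)\Big)^2\Big\}.
\end{equation}
\end{theorem}

The middle term explains the gain. Ranking in a pool of size $N$ normally adds
a variance of order $1/N$. A relay step only has to translate between two
similar scores, and this multiplies the variance by
$\sigma_\ell+\sigma_{\ell-1}$. Expensive scores therefore need only small
pools.

\medskip
\pf All probabilities refer to the limit array under the null.

\emph{Step 1: one unit.} Let $F_\ell$ be the cdf of $S_\ell$ and put $U:=F(X)$.
For $\ell\ge0$ and $a\in(0,1)$,
\begin{equation}\label{eq:W}
\{F_\ell(S_\ell)\le a\}=\{U\le W_\ell(a)\},\qquad
W_\ell(a):=F(F_\ell^{-1}(a)-e_\ell).
\end{equation}
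The same holds for $a\in\{0,1\}$ with $W_\ell(a):=a$. The variable $W_\ell(a)$
is independent of $U$ and has mean $a$. Since
$|F(x)-F(y)|\le\kappa\min(|x-y|,1)$, its variance is at most
$\kappa^2\sigma_\ell^2$. So the event (\ref{eq:W}) differs from $\{U\le a\}$
with probability at most $\kappa\sigma_\ell$. Consequently
$\{F_\ell(S_\ell)\le a\}$ and $\{F_{\ell-1}(S_{\ell-1})\le a\}$ differ with
probability at most $d_\ell:=\kappa(\sigma_\ell+\sigma_{\ell-1})$. For $\ell=0$
this is trivial, as $d_0\ge1$.

\emph{Step 2: one pool.} Fix $\ell$ and write $N=N_\ell$. For the new units,
let $Y_i:=F_{\ell-1}(S_{\ell-1})$ and $Z_i:=F_\ell(S_\ell)$, $i=1,\dots,N$.
These are i.i.d.\ pairs with uniform marginals. Denote their order statistics
by $Y_{(k)}$ and $Z_{(k)}$, with the values $0$ for $k=0$ and $1$ for $k=N+1$.
For $a\in[0,1]$ put
\[
k:=\#\{i:Y_i\le a\},\qquad A_\ell^-(a):=Z_{(k)},\qquad A_\ell^+(a):=Z_{(k+1)}.
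\]
Let $Z_{\rm in}$ be the $Z$-value of the entering unit and $Y_{\rm out}$ the
$Y$-value of the leaving unit. If $r$ is their common rank, then almost surely
$Z_{(r-1)}<Z_{\rm in}<Z_{(r)}$ and $Y_{(r-1)}\le Y_{\rm out}\le Y_{(r)}$. Thus
$Z_{\rm in}\le Z_{(k)}$ forces $r\le k$, while $Y_{\rm out}\le a$ forces
$r\le k+1$. Almost surely, for all $a$,
\begin{equation}\label{eq:sand}
\{Z_{\rm in}\le A_\ell^-(a)\}\subset\{Y_{\rm out}\le a\}
\subset\{Z_{\rm in}\le A_\ell^+(a)\}.
\end{equation}
We claim that, for every nonrandom $a$,
\begin{equation}\label{eq:mom}
|EA_\ell^\pm(a)-a|\le b_\ell,\qquad E(A_\ell^\pm(a)-a)^2\le Ks_\ell^2 .
\end{equation}
By the proof of Theorem~\ref{th:exact}, $Z_{\rm in}$ and $Y_{\rm out}$ are
uniform, and $Z_{\rm in}$ is independent of the new units. Taking probabilities
in (\ref{eq:sand}) gives $EA_\ell^-(a)\le a\le EA_\ell^+(a)$. The difference
$A_\ell^+(a)-A_\ell^-(a)$ is at most the largest of $N+1$ uniform spacings,
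whose mean is $(N+1)^{-1}\sum_{j=1}^{N+1}j^{-1}\le b_\ell$. This proves the
first bound.

For the second, let $t>0$. The event $A_\ell^+(a)>a+t/N$ is empty unless
$a+t/N<1$, and then it implies
\[
\sum_{i=1}^N\big(\I{Z_i\le a+t/N}-\I{Y_i\le a}\big)\le0 .
\]
The summands are i.i.d.\ and lie in $[-1,1]$. They have mean $t/N$ and, by
Step~1, second moment at most $d_\ell+t/N$. Bernstein's inequality bounds the
probability by $\exp(-t^2/(2Nd_\ell+4t))$. Likewise, $A_\ell^-(a)<a-t/N$ implies
$\sum_i(\I{Y_i\le a}-\I{Z_i\le a-t/N})\le0$ and $a-t/N>0$, and the same bound
holds. Since $A_\ell^-\le A_\ell^+$, integration over $t$ gives
$N^2E(A_\ell^\pm(a)-a)^2\le K(Nd_\ell+1)$. This proves (\ref{eq:mom}).

\emph{Step 3: all pools.} Set $a_{-1}^\pm:=\alpha$ and
$a_\ell^\pm:=A_\ell^\pm(a_{\ell-1}^\pm)$ for $\ell=0,\dots,L$. The variable
$a_\ell^\pm$ depends only on the new units of pools $0,\dots,\ell$, and the new
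units of different pools are independent. So (\ref{eq:mom}) bounds the
conditional moments of $a_\ell^\pm-a_{\ell-1}^\pm$ given the new units of pools
$0,\dots,\ell-1$. In particular, the conditional mean is at most
$K\min(s_\ell,b_\ell)$ in absolute value. Split each increment into its
conditional mean and a martingale difference. This shows that
$E(a_L^\pm-\alpha)^2$ is bounded by the right side of (\ref{eq:power}).

From now on $X$, $U$, and $W_L$ refer to the original sample. Put
$W^\pm:=W_L(a_L^\pm)$. The value $Y_{\rm out}$ at step $\ell$ is the value
$Z_{\rm in}$ at step $\ell-1$, and at step $0$ it is $p^\circ$. Repeated use of
(\ref{eq:sand}), followed by (\ref{eq:W}), gives
\[
\{U\le W^-\}\subset\{p^\circ\le\alpha\}\subset\{U\le W^+\}\qquad\text{a.s.}
\]
Hence the events $\{U\le\alpha\}$ and $\{p^\circ\le\alpha\}$ can differ only if
$|U-\alpha|\le W:=\max_\pm|W^\pm-\alpha|$. The variable $W$ is independent of
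$U$. By Step~1, $E(W^\pm-a_L^\pm)^2\le\kappa^2\sigma_L^2$, so $EW^2$ is also
bounded by the right side of (\ref{eq:power}).

\emph{Step 4: power.} By Lemma~\ref{le:lim}, the limit array under the
alternative has likelihood ratio $\lambda(X):=f(X-\pi)/f(X)$. By
Theorem~\ref{th:exact}, the two events in Step~3 both have probability $\alpha$.
Therefore
\[
\Pi-\lim_nP(p_n^\circ\le\alpha)
=E\big[(\I{U\le\alpha}-\I{p^\circ\le\alpha})(\lambda(X)-\lambda(q))\big].
\]
For all $w>0$ we have
$E[|\lambda(X)-\lambda(q)|\I{|U-\alpha|\le w}]\le Kw^2$. For small $w$ this
holds because $\lambda\circ F^{-1}$ is continuously differentiable. For other
$w$ it holds because the left side is at most $1+\lambda(q)$. Conditioning on
$W$ bounds the absolute value of the last display by $KEW^2$.\eop

Step~4 is where exactness matters. It removes the term that is linear in the
error of the critical value, and leaves only the square.

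\subsubsection{Fixed plans}

Let $m(M)$ be the $\lceil M/2\rceil$-th smallest of the first $M$ readings of a
unit, and let $\mu$ be the median of $G$. Under Assumption~\ref{A2},
$|G(\mu\pm w)-1/2|\ge cw$ for $0\le w\le1$. In the limit array, Hoeffding's
inequality then gives
\begin{equation}\label{eq:med}
P(|m(M)-X+\mu|>w)\le2\exp(-cMw^2),\qquad0\le w\le1 .
\end{equation}
Hence the score $m(M)$ has $\sigma^2\le K/M$.

\begin{corollary}\label{co:fixed}
Let the conditions of Theorem~\ref{th:power} hold.
\begin{enumerate}
\item[(i)] The relay with $L=0$, $S_0=m(M)$, and $N_0=M$ is rectangular, draws
at most $3M^2$ resamples, and has limiting power within $K/M$ of $\Pi$.
\item[(ii)] The relay with $S_\ell=m(4^\ell)$ and $N_\ell=2^L3^{L-\ell}$ is
fixed, draws at most $9\cdot8^L$ resamples, and has limiting power within
$K4^{-L}$ of $\Pi$.
\end{enumerate}
\end{corollary}

\pf Part (i) is immediate from (\ref{eq:power}). For (ii), give $4^L$ readings
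to the original sample and $4^\ell$ to each new unit of pool $\ell$. A unit that
is passed on needs no more readings, so the plan is fixed. It draws
$4^L+\sum_\ell N_\ell(1+4^\ell)\le4^L+2\cdot8^L\sum_\ell(3/4)^{L-\ell}
\le9\cdot8^L$ resamples. Since $\sigma_\ell\le K2^{-\ell}$ and
$N_\ell\ge2^\ell$, we have
$s_\ell^2\le K2^{-\ell}/N_\ell=K4^{-L}(2/3)^{L-\ell}$. Thus
$\sum_\ell s_\ell\le K2^{-L}$, and (\ref{eq:power}) applies.\eop

\subsubsection{Sequential plans}

Most units in a pool are far from the current one, and a few readings should
suffice to place them. Stopping early would normally cause occasional ranking
errors and destroy exactness. We avoid this by using scores whose final value
is confined, with certainty, by the early readings.

For $0\le j\le\ell$, let $M_{\ell,j}:=4^j(\ell-j+1)^2\le4^\ell$. Put
$S_{\ell,0}:=m(M_{\ell,0})$. For $j\ge1$, let $S_{\ell,j}$ be the point of
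$[S_{\ell,j-1}-2^{-j},S_{\ell,j-1}+2^{-j}]$ closest to $m(M_{\ell,j})$. We call
the computation of $S_{\ell,j}$ \emph{stage} $j$. The score is
$S_\ell:=S_{\ell,\ell}$, and for any readings
\begin{equation}\label{eq:clip}
|S_\ell-S_{\ell,j}|\le2^{-j}.
\end{equation}
The relay needs two operations on a pool. For a score $S_l$, $l\ge0$, both can
be carried out exactly as follows.

\smallskip
\noindent\textsc{Ranking a unit}. Compute its score $x$. For every other unit,
run stages $j=0,1,\dots$ until $|S_{l,j}-x|>2^{-j}$ or $j=l$. By
(\ref{eq:clip}), this determines the sign of $S_l-x$.

\smallskip
\noindent\textsc{Finding the unit of rank $r$}. Start with all units as
candidates. At stage $j$, let $y$ be the $r$-th smallest value of $S_{l,j}$
among the candidates. If $j=l$, return the unit with this value. Otherwise
discard the candidates with $|S_{l,j}-y|>2\cdot2^{-j}$, and subtract from $r$
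the number discarded below $y$. By (\ref{eq:clip}), the score $x$ of the
required unit satisfies $|x-y|\le2^{-j}$. So each discarded unit has its score
strictly below $x$ if it was discarded below $y$, and strictly above $x$
otherwise.

\smallskip
In both operations, a unit reaches stage $j+1$ only if
\begin{equation}\label{eq:near}
|S_l-x|\le4\cdot2^{-j}.
\end{equation}
The \emph{sequential relay} uses these scores and operations, with $L\ge1$ and
$N_\ell:=L2^{2L-\ell}$.

\begin{theorem}\label{th:seq}
Under the conditions of Theorem~\ref{th:power}, the sequential relay has
limiting power within $K4^{-L}$ of $\Pi$. With limiting probability at least
$1-4^{-L}$, under the null and under the alternative, it draws at most
$A\kappa L^24^L$ resamples, where $A\ge1$ is an absolute constant.
\end{theorem}

\pf \emph{Power.} In the limit array, call stage $j$ accurate if
$|m(M_{\ell,j})-X+\mu|\le2^{-j}/3$. By (\ref{eq:med}), this fails with
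probability at most $2\exp(-c(\ell-j+1)^2)$. If stages $0,\dots,j$ are all
accurate, then no clipping occurs in them and $S_{\ell,j}=m(M_{\ell,j})$. If the
first inaccurate stage is $j\ge1$, then (\ref{eq:clip}) gives
$|S_\ell-X+\mu|\le3\cdot2^{-j}$. Hence
\[
\sigma_\ell^2\le4^{-\ell}+18\sum_{j=0}^\ell4^{-j}\exp(-c(\ell-j+1)^2)
\le K4^{-\ell}.
\]
As $N_\ell\ge2^\ell$, it follows that
$s_\ell^2\le K2^{-\ell}/N_\ell=K/(L4^L)$. Also $b_\ell\le KL/N_\ell=
K2^{\ell-2L}$. Thus $\sum_\ell s_\ell^2\le K4^{-L}$ and
$\sum_\ell b_\ell\le K2^{-L}$, and (\ref{eq:power}) gives the first claim.

\emph{Cost.} Every nontrivial comparison of readings in the algorithm sets the
difference of the $S_{l,j}$ or $S_l$ values of two different units against a
constant. In the limit array such differences have continuous laws. As in
Lemma~\ref{le:lim}, the number of resamples drawn therefore converges in
distribution, jointly with $p_n^\circ$, and we may work with the limit array.

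For each pool $\ell$ and each $l\in\{\ell-1,\ell\}$ with $l\ge0$, divide the
line into $2^\ell$ intervals of equal probability under $F_l$, called cells.
The number of new units of the pool with $S_l$ in a given cell is binomial with
mean $N_\ell2^{-\ell}\ge L$. By Chernoff's bound it exceeds eight times its
mean with probability at most $(e/8)^{8L}\le2^{-8L}$. There are at most
$2^{L+2}$ cells in all. So with probability at least $1-4^{-L}$ no cell has such
an excess. This event does not involve the original sample, and we now assume
that it occurs.

The density of $S_l$ is at most $\kappa$. For $j\le\ell$, an interval of length
$8\cdot2^{-j}$ therefore meets at most
$8\kappa2^{\ell-j}+2\le10\kappa2^{\ell-j}$ cells, and contains the scores of at
most $80\kappa N_\ell2^{-j}$ new units. By (\ref{eq:near}), at most
$160\kappa N_\ell2^{-j}$ new units reach stage $j$ of either operation. The
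entering unit needs at most $4^\ell$ readings. So step $\ell$ draws at most
\[
N_\ell+4^\ell+320\kappa N_\ell\sum_{j=0}^\ell2^j(\ell-j+1)^2
\le A'\kappa N_\ell2^\ell=A'\kappa L4^L
\]
resamples, with $A'$ absolute. Summing over the $L+1$ steps completes the
proof.\eop

To meet a budget $R$ with certainty, take the largest $L$ with
$A\kappa L^24^L\le R$, and report the p-value $1$ if the relay asks for more
than $R$ resamples. This can only increase the p-value. By
Theorem~\ref{th:exact} the resulting test is valid under Assumption~\ref{A1}
alone, even if $\kappa$ is misspecified. Under Assumption~\ref{A2}, the cutoff
changes its limiting size and power by at most $4^{-L}\le K(\log R)^2/R$.

\subsection{Optimal rates}

\begin{corollary}\label{co:main}
Fix $(\alpha,\pi,B,V)$ as in Theorem~\ref{th:lower}. Let
$\mathcal L_{\rm seq}(R)$ be the infimum of $\Pi-P_{Q_0,B,\pi}(\text{reject})$
over all valid tests with budget $R$. Define $\mathcal L_{\rm fix}(R)$ and
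$\mathcal L_{\rm rect}(R)$ in the same way for fixed and rectangular tests. For
large $R$,
\[
\mathcal L_{\rm seq}(R)\asymp\frac{(\log R)^2}{R},\qquad
\mathcal L_{\rm fix}(R)\asymp R^{-2/3},\qquad
\frac{c}{(R\log R)^{1/2}}\le\mathcal L_{\rm rect}(R)\le\frac{K}{R^{1/2}}.
\]
The same holds if validity is required only under Assumptions 1--3 of CGNZ.
\end{corollary}

\pf Under either notion of validity, the test has size at most $\alpha$ in every
canonical problem with $Q\in\mathcal Q$. So Theorem~\ref{th:lower} gives the
lower bounds. The Gaussian canonical problem satisfies Assumptions~\ref{A1}
and~\ref{A2} and does not depend on $n$. The upper bounds follow from
Theorem~\ref{th:exact}, Corollary~\ref{co:fixed}, and Theorem~\ref{th:seq} with
the cutoff, taking $M$ or $L$ as large as the budget allows.\eop

The infimum in Corollary~\ref{co:main} includes tests designed with full
knowledge of $(\alpha,\pi,B,V)$. The fixed relay attains its rate without any
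of this knowledge, and the sequential relay uses only $\kappa$.

\section{Examples continued}\label{sec:ex2}

\subsection{Model averaging}

By (\ref{eq:walk}), the example of Section~\ref{sec:ma} is a Gaussian canonical
problem with positive definite $V$ at every sample size. Hence the relay p-value
(without cutoff) is exactly uniform under the null, and
Corollary~\ref{co:main} holds for each $n$. Here $\hat B_n$ has a simple
formula, which a practitioner could use. The corollary describes what an
automatic method must pay even on so easy a problem.

The example also shows why a single inner draw is not enough. With $M=1$,
Theorem~\ref{th:lower}(iii) gives $\epsilon\ge c/\log R$, however the draws are
combined. For the fast double bootstrap of Davidson and MacKinnon (2007), the
error does not tend to zero at all. Its p-value is the bootstrap cdf of $T_n^*$
evaluated at the $\hat p_n$-quantile of $T_n^{**}$ given the data. Write
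$V=(v_{ij})$. Given the data, $T_n^*\sim N(\hat B_n,v_{11})$ and
$T_n^{**}\sim N(\hat B_n,v_{11}+v_{22})$. With unlimited draws, this p-value
under the null is therefore
\[
\Phi\big((v_{11}+v_{22})^{1/2}X/v_{11}\big),\qquad X\sim N(0,v^2).
\]
Since $v^2>v_{11}$ in this example, the test overrejects at every
$\alpha<1/2$.

\subsection{Heavy tails and other examples}

In Section~\ref{sec:ht}, $F$ and $G$ are symmetric stable laws. Their densities
are positive, bounded, and smooth, so Assumption~\ref{A2} holds and all our
results on the relay apply. The fixed relay is unchanged when all statistics
are multiplied by a positive constant. Like (\ref{eq:dbs}), it can thus be
computed without knowing the rate $g(n)$.

CGNZ also verify their Assumptions 1--3, with Gaussian $F$ and $G$, for model
averaging with non-normal errors (their Lemmas 4.1 and 4.2), for ridge
regression (Lemmas 4.4 and 4.5), and for nonparametric regression with their
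recentered second-level statistic (Lemmas 4.6 and 4.7). Under the conditions of
those lemmas, Theorems~\ref{th:exact}--\ref{th:seq} apply. The limiting loss of
power is then $O(R^{-2/3})$ for the fixed relay and $O((\log R)^2/R)$ for the
sequential relay.

\section{Concluding remarks}\label{sec:conc}

For tests as general and automatic as the double bootstrap of CGNZ, we have
found the exact order of the Monte Carlo loss of power in nondegenerate
Gaussian problems, for both fixed and sequential plans. A loss of $\epsilon$
requires of order $\epsilon^{-1}\log^2(1/\epsilon)$ resamples with a sequential
plan and $\epsilon^{-3/2}$ with a fixed plan. The usual rectangular plan
requires at least of order $\epsilon^{-2}/\log(1/\epsilon)$.

Several questions remain open. Our bounds for rectangular plans differ by a
factor $(\log R)^{1/2}$. We have not optimized constants or run simulations, so
we make no claim about the budget at which the relay overtakes the usual plan.
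Outside the canonical problems, our results let $n\to\infty$ for given $R$ and
do not address higher-order accuracy in $n$. Finally, we do not know whether the
sequential rate can be attained by a p-value that both respects the budget with
certainty and is asymptotically uniform, and not merely conservative, under
Assumption~\ref{A1} alone.

\section*{References}

\begin{description}
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of
confidence sets. \emph{Biometrika} 74, 457--468.

\item \textsc{Beran, R.} (1988). Prepivoting test statistics: A bootstrap view
of asymptotic refinements. \emph{Journal of the American Statistical
Association} 83, 687--697.

\item \textsc{Booth, J.G., and P.\ Hall} (1994). Monte Carlo approximation and
the iterated bootstrap. \emph{Biometrika} 81, 331--340.

\item \textsc{Broadie, M., Y.\ Du, and C.C.\ Moallemi} (2011). Efficient risk
estimation via nested sequential simulation. \emph{Management Science} 57,
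1172--1194.

\item \textsc{Brown, L.D., and M.G.\ Low} (1996). A constrained risk inequality
with applications to nonparametric functional estimation. \emph{Annals of
Statistics} 24, 2524--2535.

\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli}
(2024). Bootstrap inference in the presence of bias. \emph{Journal of the
American Statistical Association} 119, 2908--2918. Numbered results are cited
from the arXiv version.

\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli}
(2026). Improved inference for nonparametric regression and
regression-discontinuity designs. arXiv:2512.00566.

\item \textsc{Chang, J., and P.\ Hall} (2015). Double-bootstrap methods that use
a single double-bootstrap simulation. \emph{Biometrika} 102, 203--214.

\item \textsc{Davidson, R., and J.G.\ MacKinnon} (2000). Bootstrap tests: How
many bootstraps? \emph{Econometric Reviews} 19, 55--68.

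\item \textsc{Davidson, R., and J.G.\ MacKinnon} (2007). Improving the
reliability of bootstrap tests with the fast double bootstrap.
\emph{Computational Statistics \& Data Analysis} 51, 3259--3281.

\item \textsc{Dwass, M.} (1957). Modified randomization tests for nonparametric
hypotheses. \emph{Annals of Mathematical Statistics} 28, 181--187.

\item \textsc{Giles, M.B.} (2008). Multilevel Monte Carlo path simulation.
\emph{Operations Research} 56, 607--617.

\item \textsc{Giles, M.B., and A.-L.\ Haji-Ali} (2019). Multilevel nested
simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty
Quantification} 7, 497--525.

\item \textsc{Gordy, M.B., and S.\ Juneja} (2010). Nested simulation in
portfolio risk measurement. \emph{Management Science} 56, 1833--1848.

\item \textsc{Hall, P., and D.M.\ Titterington} (1989). The effect of simulation
order on level accuracy and power of Monte Carlo tests. \emph{Journal of the
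Royal Statistical Society B} 51, 459--467.

\item \textsc{He, S., H.\ Lam, and Y.\ Yan} (2026). Studentized cheap bootstrap:
Achieving higher-order coverage accuracy with low computation.
arXiv:2606.25968.

\item \textsc{Lee, S.M.S., and G.A.\ Young} (1996). Sequential iterated
bootstrap confidence intervals. \emph{Journal of the Royal Statistical Society
B} 58, 235--251.

\item \textsc{Lee, S.M.S., and G.A.\ Young} (1999). The effect of Monte Carlo
approximation on coverage error of double-bootstrap confidence intervals.
\emph{Journal of the Royal Statistical Society B} 61, 353--366.

\item \textsc{Nankervis, J.C.} (2005). Computational algorithms for double
bootstrap confidence intervals. \emph{Computational Statistics \& Data
Analysis} 49, 461--475.

\item \textsc{Wang, Y., T.Z.\ Baharav, Y.\ Han, J.\ Jiao, and D.\ Tse} (2022).
Beyond the best: Distribution functional estimation in infinite-armed bandits.
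\emph{Advances in Neural Information Processing Systems} 35.
\end{description}

\end{document}
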